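\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\allowdisplaybreaks

\begin{document}

\title{Universality of Optimal Controls for Constrained Linear-Quadratic
Problems Involving a Weakly Singular Analytic Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that polynomial data, convexity and uniqueness together imply no
regularity for fractional optimal controls. Given a real analytic kernel of
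order $0<\alpha<1$ and times $0<c<T$, we construct one linear-quadratic problem
on $[0,T]$, with polynomial coefficients, a semidefinite cost and nine
box-constrained inputs, with the following property: every measurable function
from $[0,c]$ to $[0,1]$ is, on $[0,c]$, the first component of the unique optimal
control for some initial state. For the Caputo derivative we reach the whole
horizon, for all nonnegative functions below $e^{-1/(T-t)}$. We also give a
discounted infinite-horizon Caputo problem, with constant coefficients and four
nonnegative inputs, that realizes every bounded nonnegative function of compact
support. As a corollary, unconstrained polynomial problems may have optimal
controls but no piecewise continuous ones. For the ordinary derivative, unique
optimal controls of the box-constrained problems are analytic on an open dense
set, provided the weight in the cost is analytic.
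\end{abstract}

\section{Introduction}

Unique continuation is one of the features that separate fractional operators
from local ones. After an input has been switched off, its fractional integral
on any later interval still determines the whole input. This persistence of
memory is usually met as an obstruction. For instance, it prevents fractional
systems from being driven to rest \cite{LZ}.

A second, much older, tool is the behaviour of quasi-periodic functions near
their infimum. For suitable $\theta$, the function $2-\cos r-\cos\theta r$ is
positive but comes extremely close to zero, which was used in \cite{BBV} to
produce solutions of algebraic differential equations with arbitrary growth.
Bournez and Pouly \cite{BP} developed this idea, answering a question of Rubel
\cite{Rubel}, into a single polynomial differential equation whose solutions
approximate every continuous function. These solutions are analytic, so the
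approximation cannot be made exact.

We combine the two tools to study the regularity of optimal controls. For
ordinary differential equations, Fuller's example \cite{Fuller} shows that
switchings may accumulate. Nevertheless, Sussmann \cite{Sussmann} proved, for
analytic systems with a scalar input entering linearly, that whatever can be
reached by a measurable control can be reached by one that is analytic on an
open dense set. He also showed that no such theorem holds for $C^\infty$
systems, where the irregularity can be built into the vector fields. Related
questions are discussed in \cite{Agrachev}, and a chattering optimal control for
a parabolic problem is constructed in \cite{Christof}.

In fractional optimal control, maximum principles are available for Caputo
systems \cite{BB} and singular Volterra equations \cite{LY}. Nda\"{\i}rou and
Torres \cite{NT,NT2} obtained them for the general analytic kernels of
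Fernandez, \"Ozarslan and Baleanu \cite{FOB}. The problem in \cite{NT} is posed
over piecewise continuous controls, whereas existence theorems provide only
measurable ones. Since the kernel is analytic away from the origin and the
associated operator is smoothing, one may hope that for analytic data some
version of Sussmann's theorem narrows this gap. We show that the analyticity of
the kernel has the opposite effect, already for convex linear-quadratic problems
with polynomial coefficients. The problem can be fixed in advance, and the
initial state alone then selects an arbitrary measurable function, exactly, as a
component of the unique optimal control. We prove this in three settings:
\begin{itemize}
\item for every real analytic kernel of order $0<\alpha<1$, with box
constraints, for $[0,1]$-valued functions on any prescribed interval
$[0,c]$, $c<T$ (Theorem~\ref{thm:A});
\item for the Caputo derivative, with box constraints, on the whole horizon, for
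functions between $0$ and $e^{-1/(T-t)}$ (Theorem~\ref{thm:B});
\item for the Caputo derivative, with constant coefficients, nonnegative inputs
and a discounted infinite horizon, for bounded nonnegative functions of compact
support (Theorem~\ref{thm:C}).
\end{itemize}
Our problems have several inputs, their costs are only semidefinite in the
control, and the initial states are specially chosen. We make no claim about
generic data, nor about analytic problems with a scalar input.

Section~\ref{sec:pre} fixes the notation and factorizes the kernel.
Section~\ref{sec:fund} contains the tools: unique continuation
(Lemmas~\ref{lem:uc} and \ref{lem:mom}), a singular equation with oscillating
solutions (Lemma~\ref{lem:sing}), and a Diophantine construction
(Theorem~\ref{thm:gates}). In Section~\ref{sec:main} we prove the three theorems
above and deduce their consequences for unconstrained problems and the calculus
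of variations (Corollaries~\ref{cor:poly} and \ref{cor:cv}). We end by checking
that the phenomenon is absent for box-constrained problems of order one
(Proposition~\ref{prop:ode}).

\section{Preliminaries}
\label{sec:pre}

We work with real kernels on $[0,T]$.

\begin{definition}[See \cite{FOB}]
\label{def:k}
Let $0<\alpha<1$ and $\beta>0$. Let $A(x)=\sum_{n\geqslant0}a_nx^n$ have real
coefficients, with $a_0\neq0$, and converge for $|x|<R$, where $R>T^\beta$. We
call
\[
k(t)=t^{\alpha-1}A(t^\beta)
\]
an analytic kernel of order $\alpha$. The associated fractional integral is
\[
Kf(t)={}^{A}I^{\alpha,\beta}_{0+}f(t)=(k*f)(t)=\int_0^tk(t-s)f(s)\,ds.
\]
\end{definition}

The condition $a_0\neq0$ is also needed in \cite{NT} to define the fractional
derivative.

\begin{notation}
We compute in the convolution algebra $\C\delta\oplus L^1(0,T)$ with unit
$\delta$. As in \cite{Mikusinski}, multiplication by $t$ is a bounded derivation
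of this algebra, which we denote by $\partial$. For $\re\nu>0$ put
$g_\nu(t)=t^{\nu-1}/\Gamma(\nu)$, so that
\[
g_\nu*g_{\nu'}=g_{\nu+\nu'},\qquad \partial g_\nu=\nu\,g_1*g_\nu .
\]
We write $\T=\R/2\pi\mathbb{Z}$, and $\|x\|$ for the distance from $x$ to
$2\pi\mathbb{Z}$. The letter $\sigma$ stands for a sign $\pm1$, and
$(\theta_0,\theta_1,\theta_2)=(0,1,\sqrt2)$.
\end{notation}

\begin{lemma}[Factorization]
\label{lem:fac}
There are elements $\Pi_z=\delta+q_z$, $z\in\C$, real for real $z$, with
$|q_z|\leqslant C_zg_\beta$, such that
\[
k=a_0\Gamma(\alpha)\,g_\alpha*\Pi_1,\qquad \Pi_0=\delta,\qquad
\Pi_z*\Pi_{z'}=\Pi_{z+z'},\qquad \partial\Pi_z=z\,\Pi_{z-1}*\partial q_1 .
\]
The operator $K$ is injective on $L^1(0,T)$. The function
$\ell=\alpha g_1+\Pi_{-1}*\partial q_1$ is absolutely continuous on $[0,T]$, and
\begin{equation}
\label{comm}
t\,Kf-K(tf)=K(\ell*f),\qquad f\in L^1(0,T).
\end{equation}
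\end{lemma}

\begin{proof}
Put
\[
q_1=\sum_{n\geqslant1}\frac{a_n\Gamma(\alpha+n\beta)}{a_0\Gamma(\alpha)}\,g_{n\beta},
\qquad \Pi_z=\sum_{j\geqslant0}\binom zj q_1^{*j}.
\]
Since $\Gamma(\alpha+n\beta)/\Gamma(n\beta)$ grows polynomially, the first
series converges and $|q_1|\leqslant Cg_\beta$. Hence
$|q_1^{*j}|\leqslant C^jg_{j\beta}$, so the second series converges absolutely
and $|q_z|\leqslant C_zg_\beta$. The four identities follow term by term. They
show that
\[
\bar k=\frac{g_{1-\alpha}*\Pi_{-1}}{a_0\Gamma(\alpha)}
\quad\text{satisfies}\quad \bar k*k=g_1,
\]
so $K$ is injective. They also give $\partial k=k*\ell$, which is \eqref{comm}.
Finally, $\partial q_1$ is a power series in $t^\beta$ without constant term. It
is therefore the primitive of an integrable function, and so is
$\Pi_{-1}*\partial q_1$.
\end{proof}

\begin{definition}
The Caputo derivative with kernel $k$ of a continuous function $x$ is
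\[
Dx={}^{A}_{C}D^{\alpha,\beta}_{0+}x=\frac{d}{dt}\Big(\bar k*\big(x-x(0)\big)\Big),
\]
whenever the convolution is absolutely continuous.
\end{definition}

\begin{remark}
For absolutely continuous $x$ this is $\bar k*x'$, as in \cite{NT}. For bounded
$f$, the equation $Dx=f$ is equivalent to $x=x(0)+Kf$. The Caputo case is
$k=g_\alpha$, in which $\ell\equiv\alpha$ and the horizon may be infinite.
\end{remark}

\section{Fundamental Properties}
\label{sec:fund}

The first two lemmas describe situations in which the fractional integral of a
nonzero function cannot vanish to infinite order.

\begin{lemma}[Unique continuation]
\label{lem:uc}
Let $0<c<d<T$, and let $\psi\in L^\infty(0,T)$ be real, nonzero, and zero on
$(c,T)$. Then there are $a\neq0$ and an integer $n\geqslant0$ such that
$K\psi(t)\sim a(t-d)^n$ as $t\to d$.
\end{lemma}

\begin{proof}
With principal branches, $k$ is holomorphic on
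$\{|z|<R^{1/\beta}\}\setminus(-\infty,0]$. For small $\eta>0$, the function
$G(z)=\int_0^ck(z-s)\psi(s)\,ds$ is thus holomorphic on the connected set
\[
\{0<\re z<T,\ |\im z|<\eta\}\setminus(0,c],
\]
and it equals $K\psi$ on $(c,T)$. It suffices to show that $G\not\equiv0$.

Suppose that $G\equiv0$, and let $z$ tend vertically from above to
$t\in(0,c)$. Since $|k(z-s)|\leqslant C|t-s|^{\alpha-1}$, dominated convergence
applies. Taking imaginary parts, we get
\[
\int_t^c\tilde k(s-t)\psi(s)\,ds=0,\qquad
\tilde k(r)=r^{\alpha-1}\sum_{n\geqslant0}a_n\sin\big(\pi(\alpha+n\beta)\big)r^{n\beta}.
\]
As $a_0\sin\pi\alpha\neq0$, the function $\tilde k$ is again an analytic kernel
of order $\alpha$. After the reflection $t\mapsto c-t$, Lemma~\ref{lem:fac} gives
$\psi=0$, a contradiction.
\end{proof}

\begin{lemma}[Unique continuation from the end of the horizon]
\label{lem:mom}
Let $k=g_\alpha$, and let $\psi$ be real, bounded, measurable and not almost
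everywhere zero. In each of the following cases, the stated relation holds for
some $a\neq0$ and some integer $n\geqslant0$.
\begin{enumerate}
\item[(i)] If $\psi$ is defined on $(0,T)$ and $|\psi(t)|\leqslant e^{-1/(T-t)}$,
then $K\psi(t)\sim a(T-t)^n$ as $t\uparrow T$.
\item[(ii)] If $\psi$ has compact support in $[0,\infty)$, then
$K\psi(t)\sim at^{\alpha-1-n}$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(1-x)^{\alpha-1}=\sum c_nx^n$. All the $c_n$ are positive because
$\alpha<1$.

(i) We have
\[
\Gamma(\alpha)K\psi(T-\lambda)
=\int_\lambda^Ts^{\alpha-1}(1-\lambda/s)^{\alpha-1}\psi(T-s)\,ds .
\]
Put $m_n=\int_0^Ts^{\alpha-1-n}\psi(T-s)\,ds$. In all these integrals, the range
$s<2\lambda$ contributes less than any power of $\lambda$. Taylor's formula on
$s\geqslant2\lambda$ then gives, for every $N$,
\[
\Gamma(\alpha)K\psi(T-\lambda)=\sum_{n<N}c_nm_n\lambda^n+O(\lambda^N).
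\]
The $m_n$ are the moments of $f(r)=r^{-1-\alpha}\psi(T-1/r)$ on $(1/T,\infty)$.
Since $f(r)=O(e^{-r})$, its Fourier transform is holomorphic in a strip. If all
the moments vanished, that transform would vanish identically. Hence some $m_n$
is nonzero, and we take the first one.

(ii) For large $t$,
\[
\Gamma(\alpha)K\psi(t)=\sum_{n\geqslant0}c_nt^{\alpha-1-n}\int_0^\infty s^n\psi(s)\,ds,
\]
and some moment is nonzero by the Weierstrass approximation theorem.
\end{proof}

Next, we produce oscillations that start at an interior time, by means of a
linear relation with polynomial coefficients.

\begin{lemma}[A singular equation]
\label{lem:sing}
Let $\re(\alpha z)>1$. Define $Y_z=\Gamma(\alpha z)\,g_{\alpha z}*\Pi_z$ on
$[0,T]$, and $Y_z=0$ on $(-\infty,0)$. Then $Y_z$ is continuous, it is of class
$C^1$ on $(0,T]$, and
\begin{equation}
\label{asy}
Y_z(t)=t^{\alpha z-1}\big(1+O(t^\beta)\big),\qquad t\downarrow0 .
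\end{equation}
Let $0<d<T$ and $\tau=t-d$. A function $y\in L^\infty((0,T);\C)$ satisfies
\begin{equation}
\label{sing}
(1+z)K(\tau y)=z\,\tau Ky\quad\text{on }[0,T]
\end{equation}
if and only if it is a constant multiple of $Y_z(t-d)$.
\end{lemma}

\begin{proof}
Continuity and \eqref{asy} follow from $|q_z|\leqslant C_zg_\beta$. By
Lemma~\ref{lem:fac},
\begin{equation}
\label{eqY}
\partial Y_z=z\,\ell*Y_z .
\end{equation}
The right-hand side is $C^1$, since $\ell$ is absolutely continuous and $Y_z$ is
continuous. Hence $Y_z$ is $C^1$ on $(0,T]$.

By \eqref{comm} and the injectivity of $K$, equation \eqref{sing} is equivalent
to $\tau y=z\,\ell*y$. By \eqref{eqY}, the function $Y_z(t-d)$ is a solution.
Conversely, let $y$ be a solution. On $[0,d']$, with $d'<d$, we have
$|y(t)|\leqslant C\int_0^t|y|$, so $y=0$ on $[0,d)$ by Gr\"onwall's inequality.
Thus $\tilde y=y(d+\cdot)$ satisfies $\partial\tilde y=z\,\ell*\tilde y$ on
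$(0,T-d)$. For $f=\Pi_{-z}*\tilde y$ we obtain
\[
\partial f=z\,(\ell-\Pi_{-1}*\partial q_1)*f=\alpha z\,g_1*f,
\]
that is, $tf(t)=\alpha z\int_0^tf$. Therefore $f$ is a multiple of
$g_{\alpha z}$, and $\tilde y=\Pi_z*f$ is a multiple of $Y_z$.
\end{proof}

The last tool provides two inequalities which hold at all times, and each of
which is almost an equality along a sequence of times. One may picture a slalom
whose gates close in on a given curve from above and from below. A single angle
$\gamma$ positions all the gates.

\begin{theorem}[Gates]
\label{thm:gates}
For every $\varepsilon>0$ there is $r_*(\varepsilon)>0$ with the following
property. Let $r_0\geqslant r_*(\varepsilon)$, and let
$h_\pm:[r_0,\infty)\times\T\to\R$ be continuous, $1$-Lipschitz in the second
variable, and such that
\[
h_\sigma(r,\gamma)\leqslant e^{-2\varepsilon r}\ \text{ for all }r\geqslant r_0,
\qquad
\min_{\gamma}h_\sigma(r,\gamma)>0\ \text{ for all large }r .
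\]
Put
\begin{equation}
\label{Phi}
\Phi_\sigma(r,\gamma)=2-\sigma\cos r-\cos(\sqrt2\,r-\gamma)-h_\sigma(r,\gamma).
\end{equation}
Then there is $\gamma\in\T$ such that, for each of the two signs $\sigma$,
\begin{enumerate}
\item[(G1)] $\Phi_\sigma(r,\gamma)\geqslant0$ for all $r\geqslant r_0$;
\item[(G2)] $\Phi_\sigma(r,\gamma)\leqslant e^{-r^2}$ along a sequence
$r\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W_n=[n\pi-\pi/2,\,n\pi+\pi/2]\cap[r_0,\infty)$, and let $n_0$ be the first
index with $W_n\neq\emptyset$. Put
\[
\sigma_n=(-1)^n,\qquad p_n=\sqrt2\,n\pi\in\T,\qquad \rho_n=6e^{-\varepsilon n},
\]
and let $J_n$ be the closed arc with centre $p_n$ and radius $2\rho_n$. We take
$r_*(\varepsilon)$ so large that $n_0\geqslant1$ and
$\sum_{n\geqslant n_0}\rho_n\leqslant10^{-3}$.

\emph{Step 1: the forbidden angles.} On $W_n$ we have
$\sigma_n\cos r\geqslant0$, so $\Phi_{-\sigma_n}\geqslant1-h_{-\sigma_n}>0$
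there. Hence (G1) means that
\[
m_n(\gamma):=\min_{r\in W_n}\Phi_{\sigma_n}(r,\gamma)\geqslant0
\quad\text{for all }n\geqslant n_0 .
\]
Each $m_n$ is $2$-Lipschitz. Taking $r=n\pi$ shows that $m_n(p_n)<0$ for large
$n$. If $m_n(\gamma)\leqslant0$, then some $r\in W_n$ satisfies
\[
\big(1-\cos(r-n\pi)\big)+\big(1-\cos(\sqrt2\,r-\gamma)\big)
\leqslant e^{-2\varepsilon r}\leqslant e^{-2\varepsilon n}.
\]
Since $1-\cos x\geqslant2\|x\|^2/\pi^2$, both $|r-n\pi|$ and
$\|\sqrt2\,r-\gamma\|$ are at most $\pi e^{-\varepsilon n}/\sqrt2$, and so
$\|\gamma-p_n\|<\rho_n$. Thus
\begin{equation}
\label{far}
m_n(\gamma)>0\quad\text{whenever }\|\gamma-p_n\|\geqslant\rho_n .
\end{equation}

\emph{Step 2: overlaps are rare.} Let $q\geqslant1$ be an integer and $p$ the
integer nearest to $\sqrt2q$. From $|2q^2-p^2|\geqslant1$ we get
$|\sqrt2q-p|\geqslant1/(4q)$. Therefore
$\|p_j-p_{j'}\|\geqslant\pi/(4|j-j'|)$ for $j\neq j'$. Consider
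\[
O_l=\{j\geqslant l:\ J_j\cap J_l\neq\emptyset\},
\]
a set that contains $l$. For $j,j'\in O_l$ we have
$\|p_j-p_{j'}\|\leqslant8\rho_l$, whence
\begin{equation}
\label{sep}
|j-j'|\geqslant\frac1{11\rho_l}\quad\text{for distinct }j,j'\in O_l .
\end{equation}
In particular, $O_l\cap(l,N]$ has at most $11\rho_lN$ elements.

\emph{Step 3: nested arcs.} Let $I$ be a closed arc of length $|I|>0$, and let
$n\geqslant n_0-1$. Call $(I,n)$ \emph{good} if
\begin{enumerate}
\item[(a)] $m_l\geqslant0$ on $I$ for $n_0\leqslant l\leqslant n$;
\item[(b)] the sum of the $\rho_l$ over all $l>n$ with
$J_l\cap I\neq\emptyset$ is at most $10^{-3}|I|$.
\end{enumerate}
Any arc of length one is good with $n=n_0-1$. We claim that, given a good pair
$(I,n)$ and a parity, there are good pairs $(I',j)$, with $j$ arbitrarily large
and of that parity, such that $I'\subset I$ and $m_j\leqslant2e^{-j^3}$ on $I'$.

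By equidistribution, the number of $j\leqslant N$ of the given parity for which
$p_j$ lies in the middle half of $I$ is asymptotic to $|I|N/(8\pi)$. By (b) and
Step~2, at most $0.011|I|N$ of these belong to $O_l\setminus\{l\}$ for some
$l>n$ with $J_l\cap I\neq\emptyset$. Since $0.011<1/(8\pi)$, there are
arbitrarily large $j$ of the given parity such that
\begin{equation}
\label{free}
J_j\subset I,\qquad J_j\cap J_l=\emptyset\quad\text{for }n<l<j .
\end{equation}
For such a large $j$, we have $m_j(p_j)<0<m_j(p_j+\rho_j)$. Let $\gamma'$ be the
last zero of $m_j$ in $[p_j,p_j+\rho_j]$, and set
\[
I'=[\gamma',\gamma'+e^{-j^3}]\subset J_j .
\]
By the choice of $\gamma'$ and \eqref{far}, we have
$0\leqslant m_j\leqslant2e^{-j^3}$ on $I'$. Together with \eqref{far} and
\eqref{free}, this gives (a) for $(I',j)$. If $l>j$ and $J_l$ meets $I'$, then
$l\in O_j$, so $l\geqslant e^{\varepsilon j}/66$ by \eqref{sep}. The sum in (b)
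is therefore at most
\[
\frac{6}{1-e^{-\varepsilon}}\exp\Big(-\frac{\varepsilon e^{\varepsilon j}}{66}\Big),
\]
which is smaller than $10^{-3}e^{-j^3}$ for large $j$. This proves the claim.

Apply the claim repeatedly, with alternating parities, and let $\gamma$ belong
to all the resulting arcs. Then (G1) follows from (a). Also,
$2e^{-j^3}\leqslant e^{-r^2}$ for $r\in W_j$ and large $j$, so (G2) holds for
both signs.
\end{proof}

\section{Main Results}
\label{sec:main}

We study the linear-quadratic problem
\begin{equation}
\label{lq}
\begin{gathered}
\mathcal J[u]=\int_0^Tw(t)\,\big|\mathsf H(t)x(t)+\mathsf L(t)u(t)\big|^2dt
\longrightarrow\min,\\
Dx(t)=\mathsf F(t)x(t)+\mathsf G(t)u(t),\qquad x(0)=x^0\in\R^n,\qquad u(t)\in U,
\end{gathered}
\end{equation}
where $U\subset\R^m$ is a product of closed intervals. Controls are measurable
and bounded on bounded intervals, and are identified when they agree almost
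everywhere. Each control has a unique continuous trajectory, given by the
Neumann series. We call the entries of $\mathsf Hx+\mathsf Lu$ the
\emph{outputs}. A complex variable counts as two real ones.

For $T<\infty$, the weight $w$ is any integrable function that is positive
almost everywhere. This covers $w\equiv1$. It also covers the weight of
\cite{NT}, a multiple of $k(T-t)$, whenever that weight is positive.

\subsection{General analytic kernels}

\begin{theorem}[Universality for \eqref{lq}]
\label{thm:A}
Let $k$ be as in Definition~\ref{def:k}, and let $0<c<T<\infty$. There are
matrices $\mathsf F,\mathsf G,\mathsf H,\mathsf L$, polynomial in $t$ of degree
at most two, a compact box $U\subset\R^9$ and a circle $\Sigma\subset\R^{14}$
with the following property. For every measurable $\varphi:[0,c]\to[0,1]$ there
is $x^0\in\Sigma$ such that \eqref{lq} has a unique optimal control $u$, and
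$u_1=\varphi$ almost everywhere on $[0,c]$.
\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Fix $0<\mu<\min\{1,\beta\}$, and put
$M=1+\|k\|_{L^1(0,T)}$. For $j=0,1,2$, let $z_j=(2-\mu+i\theta_j)/\alpha$ and
$Y_j=Y_{z_j}$. The function $Y_0$ is real. By \eqref{asy},
\[
Y_j(\tau)=\tau^{1-\mu}\big(\tau^{i\theta_j}+\eta_j(\tau)\big),
\qquad \eta_j(\tau)=O(\tau^\beta).
\]
Choose $\tau_0\in(0,T-c)$ so small that $r_0:=-\log\tau_0\geqslant r_*(\mu/4)$
and
\begin{equation}
\label{small}
4|\eta_j(\tau)|<\tau^\mu,\qquad (2M+1)\tau^\mu\leqslant\tau^{\mu/2}
\qquad\text{for }0<\tau\leqslant\tau_0 .
\end{equation}
In particular, $Y_j(\tau_0)\neq0$. Put $d=T-\tau_0>c$ and $\tau=t-d$. Since each
$Y_j$ is bounded and differentiable at $\tau_0$, we can fix
\[
\Lambda\geqslant2MT+4\max_j\|Y_j\|_\infty
\]
such that $|Y_j(\tau)-Y_j(\tau_0)|\leqslant\Lambda(T-t)$ on $[0,T]$.

\emph{Step 2: the problem.} The inputs are
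\[
u_1\in[0,1],\quad v_0\in[-\Lambda,\Lambda],\quad
v_1,v_2\in[-\Lambda,\Lambda]^2\subset\C,\quad s_0,s_+,s_-\in[0,\Lambda].
\]
The states are $x_1,b,P_0,Q_0\in\R$ and $\zeta,P_1,Q_1,P_2,Q_2\in\C$. We use the
abbreviations
\[
y_j=Y_j(\tau_0)\,b+(T-t)v_j\quad(j=0,1),\qquad
y_2=Y_2(\tau_0)\,\zeta+(T-t)v_2,
\]
\[
S_\sigma=2y_0-\sigma\re y_1-\re y_2-\tau(Mb+\sigma x_1).
\]
The dynamics are
\[
Dx_1=u_1,\qquad Db=0,\qquad D\zeta=0,\qquad DP_j=y_j,\qquad DQ_j=\tau y_j,
\]
and the outputs are
\[
(t-c)u_1+s_0,\qquad (1+z_j)Q_j-z_j\tau P_j\quad(j=0,1,2),\qquad
s_\sigma-S_\sigma\quad(\sigma=\pm).
\]
The circle $\Sigma$ consists of the initial states with $b=1$,
$\zeta=e^{i\gamma}$, $\gamma\in\T$, and all other entries zero. None of these
data depends on $\varphi$.

\emph{Step 3: controls of zero cost.} By Lemma~\ref{lem:sing}, the outputs
containing $P_j$ and $Q_j$ vanish if and only if each $y_j$ is a multiple of
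$Y_j(\tau)$. As $v_j$ is bounded, letting $t\to T$ identifies the multiples:
\begin{equation}
\label{ys}
y_0=Y_0(\tau),\qquad y_1=Y_1(\tau),\qquad y_2=e^{i\gamma}Y_2(\tau).
\end{equation}
These equations determine the $v_j$, which are admissible by the choice of
$\Lambda$. The remaining outputs determine $s_0$ and $s_\pm$, whose upper bounds
hold automatically. Their nonnegativity means that
\begin{equation}
\label{feas}
u_1=0\ \text{ on }(c,T),\qquad S_\pm\geqslant0\ \text{ on }[0,T],
\end{equation}
where $S_\sigma$ is the continuous function computed from \eqref{ys} and
$x_1=Ku_1$. Thus the controls of zero cost correspond bijectively to the
functions $u_1:[0,T]\to[0,1]$ that satisfy \eqref{feas}. Extend $\varphi$ by
zero. Since $\mathcal J\geqslant0$, it suffices to find $\gamma$ for which
$\varphi$ is the only solution of \eqref{feas}.

\emph{Step 4: choice of the initial state.} Let $S^*_\sigma$ be the function
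$S_\sigma$ for $u_1=\varphi$. Note that
$1\leqslant M+\sigma K\varphi\leqslant2M$. For $t\leqslant d$, this gives
$S_\sigma^*=|\tau|(M+\sigma K\varphi)\geqslant0$. For $t>d$, put $r=-\log\tau$.
Then $S^*_\sigma=\tau^{1-\mu}\Phi_\sigma(r,\gamma)$, with $\Phi_\sigma$ as in
\eqref{Phi} and
\[
h_\sigma(r,\gamma)=\tau^\mu\big(M+\sigma K\varphi(d+\tau)\big)
-2\eta_0(\tau)+\sigma\re\eta_1(\tau)+\re\big(e^{i\gamma}\eta_2(\tau)\big).
\]
By \eqref{small}, we have $0<h_\sigma\leqslant e^{-\mu r/2}$, and $h_\sigma$ is
$1$-Lipschitz in $\gamma$. Let $\gamma$ be given by Theorem~\ref{thm:gates} with
$\varepsilon=\mu/4$. By (G1), $\varphi$ satisfies \eqref{feas}.

\emph{Step 5: uniqueness.} Let $u_1$ satisfy \eqref{feas}, and suppose that
$\psi=u_1-\varphi$ is nonzero. We have
$0\leqslant S_\sigma=S_\sigma^*-\sigma\tau K\psi$. By (G2), for each sign
$\sigma$ there is a sequence $\tau\downarrow0$ along which
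\[
\sigma K\psi(d+\tau)\leqslant\tau^{-\mu}e^{-(\log\tau)^2}.
\]
The right-hand side decays faster than any power of $\tau$. On the other hand,
Lemma~\ref{lem:uc} gives $K\psi(d+\tau)\sim a\tau^n$ with $a\neq0$. Taking for
$\sigma$ the sign of $a$, we reach a contradiction.
\end{proof}

\subsection{The whole horizon}

In Theorem~\ref{thm:A}, the control is read off after it has been switched off.
For the Caputo derivative, it can instead be read off at the final time.

\begin{theorem}
\label{thm:B}
Let $k=g_\alpha$, $0<\alpha<1$, and $T<\infty$. There are matrices
$\mathsf F,\mathsf G,\mathsf H,\mathsf L$, polynomial in $t$ of degree at most
two, a compact box $U\subset\R^9$ and a circle $\Sigma\subset\R^{14}$ with the
following property. For every measurable $\varphi$ with
$0\leqslant\varphi(t)\leqslant e^{-1/(T-t)}$ there is $x^0\in\Sigma$ such that
\eqref{lq} has a unique optimal control $u$, and $u_1=\varphi$ almost everywhere
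on $[0,T]$.
\end{theorem}

\begin{proof}
Let $M=1+\|k\|_{L^1(0,T)}$. Choose $\tau_0>0$ with $2M\tau_0^{1/2}\leqslant1$
and $-\log\tau_0\geqslant r_*(1/4)$, and now put $\tau=\tau_0(T-t)/T$.

The inputs are $u_1\in[0,1]$, $v_1,v_2\in[-\Lambda,\Lambda]^2\subset\C$,
$v_3\in[-\Lambda,\Lambda]$ and $s_0,s_\pm\in[0,\Lambda]$, with $\Lambda$ fixed
below. The states are $x_1,b,P_3,Q_3\in\R$ and $\zeta,P_1,Q_1,P_2,Q_2\in\C$, and
$\Sigma$ is defined as before. Put
\[
y_j=-\frac{T-t}{1+i\theta_j}\,v_j\quad(j=1,2),\qquad y_3=-(T-t)^2v_3,
\]
\[
\xi_1=\tau_0^{1+i}\,b,\qquad \xi_2=\tau_0^{1+i\sqrt2}\,\zeta,\qquad
\xi_3=e^{-1/T}b,
\]
\[
S_\sigma=2\tau b-\sigma\re y_1-\re y_2-\tau^2(Mb+\sigma x_1).
\]
The dynamics are
\[
Dx_1=u_1,\quad Db=0,\quad D\zeta=0,\quad DP_j=v_j,\quad
DQ_j=tv_j+\alpha(y_j-\xi_j),
\]
and the outputs are
\[
u_1+s_0-y_3,\qquad Q_j-tP_j\quad(j=1,2,3),\qquad s_\sigma-S_\sigma\quad(\sigma=\pm).
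\]

By \eqref{comm} with $\ell\equiv\alpha$,
\[
Q_j-tP_j=\alpha K\big(y_j-\xi_j-g_1*v_j\big).
\]
This output vanishes if and only if $y_j=\xi_j+\int_0^tv_j$. In view of the
definition of $y_j$, this is a linear initial value problem on $[0,T)$, whose
solution is
\[
y_1=\tau^{1+i},\qquad y_2=e^{i\gamma}\tau^{1+i\sqrt2},\qquad y_3=e^{-1/(T-t)} .
\]
The functions $v_j=y_j'$ and $S_\sigma$ are bounded, uniformly in $\gamma$ and
$u_1$. Let $\Lambda\geqslant1$ be a common bound. The controls of zero cost then
correspond bijectively to the solutions $u_1$ of
\begin{equation}
\label{feasB}
0\leqslant u_1\leqslant e^{-1/(T-t)},\qquad S_\pm\geqslant0 .
\end{equation}

For $u_1=\varphi$ and $r=-\log\tau$, we have
$S_\sigma=\tau\Phi_\sigma(r,\gamma)$, with
\[
0<h_\sigma=\tau\big(M+\sigma K\varphi(t)\big)\leqslant e^{-r/2}.
\]
Take $\gamma$ from Theorem~\ref{thm:gates} with $\varepsilon=1/4$. By (G1),
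$\varphi$ solves \eqref{feasB}. If $u_1=\varphi+\psi$ is a solution, then
$|\psi|\leqslant e^{-1/(T-t)}$ and, by (G2), for each $\sigma$ we have
\[
\sigma K\psi(t)\leqslant\tau^{-1}e^{-(\log\tau)^2}
\]
along a sequence $t\uparrow T$. Lemma~\ref{lem:mom}(i) forces $\psi=0$.
\end{proof}

\subsection{Constant coefficients}

On an infinite horizon, Mittag-Leffler functions supply the oscillations and the
matrices need not depend on time.

\begin{theorem}
\label{thm:C}
Let $k=g_\alpha$, $0<\alpha<1$, $T=\infty$, $w(t)=e^{-t}$ and $U=[0,\infty)^4$.
There are constant matrices $\mathsf F,\mathsf G,\mathsf H,\mathsf L$, depending
only on $\alpha$, with the following property. For every bounded measurable
$\varphi:[0,\infty)\to[0,\infty)$ of compact support there is $x^0\in\R^8$ such
that \eqref{lq} has a unique optimal control $u$, and $u_1=\varphi$ almost
everywhere on $[0,\infty)$.
\end{theorem}

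\begin{proof}
The inputs are $u_1,s_0,s_\pm\geqslant0$. The states are $x_1,x_2,b,y_0\in\R$
and $y_1,y_2\in\C$, with
\[
Dx_1=u_1,\qquad Dx_2=-\Gamma(1+\alpha)\,b,\qquad Db=0,\qquad
Dy_j=(1-i\theta_j)^\alpha y_j .
\]
The outputs are $u_1+s_0-x_2$ and $s_\sigma-S_\sigma$, where
\[
S_\sigma=2y_0-\sigma\re y_1-\re y_2+x_2-\sigma x_1 .
\]
We use the initial state
\[
(x_1,x_2,b,y_0,y_1,y_2)(0)=(0,N,1,\alpha,\alpha,\alpha e^{i\gamma}),
\]
with $N>0$ and $\gamma$ to be chosen. Then $x_2=N-t^\alpha$, and every control
satisfies
\[
\mathcal J[u]\geqslant\int_0^\infty e^{-t}(t^\alpha-N)_+^2\,dt .
\]
This bound is finite. It is attained exactly when
$u_1+s_0=(N-t^\alpha)_+$ and $s_\sigma=S_\sigma$. It therefore suffices to make
$\varphi$ the only solution of
\begin{equation}
\label{feasC}
0\leqslant u_1\leqslant(N-t^\alpha)_+,\qquad S_\pm\geqslant0 .
\end{equation}

We have $y_j(t)=y_j(0)E_\alpha\big((1-i\theta_j)^\alpha t^\alpha\big)$. The
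Mittag-Leffler function satisfies
$\alpha E_\alpha(z)=\exp(z^{1/\alpha})+O(1)$ on the sector
$|\arg z|\leqslant\alpha\pi/2$ \cite[Theorem~1.3]{Podlubny}. Consequently, for
$u_1=\varphi$ we have $S_\sigma=e^t\Phi_\sigma(t,\gamma)$, with
\[
h_\sigma(t,\gamma)=e^{-t}\big(t^\alpha-N+\sigma K\varphi(t)+\eta_\sigma(t,\gamma)\big).
\]
Here $\eta_\sigma$ is continuous, bounded by a constant $C=C(\alpha)$, and
$C$-Lipschitz in $\gamma$. Fix $r_0\geqslant r_*(1/4)$ with
$Ce^{-r_0}\leqslant1$. Since $K\varphi$ is bounded, we can choose $N$ with
\[
N\geqslant r_0^\alpha+C+\|K\varphi\|_\infty,\qquad
\varphi\leqslant(N-t^\alpha)_+ .
\]
On $[0,r_0]$ we then have $h_\sigma\leqslant0$, and so $S_\sigma\geqslant0$. On
$[r_0,\infty)$ we have $h_\sigma\leqslant t^\alpha e^{-t}\leqslant e^{-t/2}$,
and $h_\sigma>0$ for large $t$. Take $\gamma$ from Theorem~\ref{thm:gates} with
$\varepsilon=1/4$. By (G1), $\varphi$ solves \eqref{feasC}.

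If $u_1=\varphi+\psi$ is a solution, then $\psi$ is bounded and has compact
support. By (G2), for each $\sigma$ we have $\sigma K\psi(t)\leqslant e^{t-t^2}$
along a sequence $t\to\infty$. Lemma~\ref{lem:mom}(ii) forces $\psi=0$.
\end{proof}

\begin{remark}
The optimal inputs $s_\pm$ in Theorem~\ref{thm:C} are unbounded as
$t\to\infty$. They can be eliminated, together with $s_0$, by pointwise
minimization. What remains is a time-invariant linear system with the single
input $u_1\geqslant0$ and the convex, $C^1$, piecewise quadratic running cost
\[
(u_1-x_2)_+^2+(-S_+)_+^2+(-S_-)_+^2 .
\]
Its unique optimal control is $\varphi$ itself.
\end{remark}

\begin{example}
\label{ex}
Let $Z\subset\R$ be a measurable set such that $Z$ and its complement both have
positive measure in every interval. For $\varphi=\mathbf 1_Z$, the optimal
control of Theorem~\ref{thm:A} is discontinuous at every point of $[0,c]$, however
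it is modified on a null set. For $\varphi=e^{-1/(T-t)}\mathbf 1_Z$, the optimal
control of Theorem~\ref{thm:B} has this property on $[0,T)$. Other initial states
of the same two problems give, on the same intervals, first components that are
continuous and nowhere differentiable, or smooth and nowhere analytic.
\end{example}

\subsection{Unconstrained problems and the calculus of variations}

We return to controls with values in all of $\R^m$, as in \cite{NT}:
\begin{equation}
\label{poly}
\begin{gathered}
\int_0^Tw(t)L\big(t,x(t),u(t)\big)\,dt\longrightarrow\min,\\
Dx=\mathsf F(t)x+\mathsf G(t)u,\qquad x(0)=x^0,\qquad u\in L^\infty((0,T);\R^m).
\end{gathered}
\end{equation}

\begin{corollary}
\label{cor:poly}
Let $k$ be as in Definition~\ref{def:k}, and let $0<c<T<\infty$. In the Caputo
case, $c=T$ is also allowed. There is a problem \eqref{poly}, with polynomial
$\mathsf F$, $\mathsf G$ and $L\geqslant0$, with the following property. For every
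measurable $\varphi:[0,c]\to[0,1]$ there is $x^0$ such that optimal controls
exist, and all of them have first component $\varphi$ on $[0,c]$. For some $x^0$,
the infimum over piecewise continuous controls is not attained.
\end{corollary}

\begin{proof}
For $c<T$, take the problem of Theorem~\ref{thm:A}, and write its control set as
$\prod_i[u_i^-,u_i^+]$. Introduce nine more inputs $\tilde u_i$, and put
\[
L=|\mathsf Hx+\mathsf Lu|^2
+\sum_{i=1}^9\big((u_i-u_i^-)(u_i^+-u_i)-\tilde u_i^2\big)^2 .
\]
The sum can be made zero by a choice of $\tilde u$ exactly when $u\in U$. For the
initial state of Theorem~\ref{thm:A}, the minimum is therefore zero, and every
minimizer has $u_1=\varphi$ on $[0,c]$.

For $c=T$, start instead from Theorem~\ref{thm:B}, applied to
$e^{-1/(T-t)}\varphi$. Add one further input $u_0$, listed first, and the term
$(u_1-y_3u_0)^2$ to $L$. At zero cost, $y_3=e^{-1/(T-t)}$, and so $u_0=\varphi$.

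Finally, an optimal control is the almost everywhere limit of uniformly bounded
continuous controls. The corresponding states converge uniformly, so the costs
tend to zero. The infimum over piecewise continuous controls is thus zero, and it
is not attained when $\varphi=\mathbf 1_Z$, with $Z$ as in Example~\ref{ex}.
\end{proof}

\begin{remark}
Along these minimizers, $L$ and its gradient in $(x,u)$ vanish. Hence the
optimality, adjoint and transversality conditions of \cite{NT} hold almost
everywhere, in normal form, with $\lambda_0=1$ and $\lambda\equiv0$.
\end{remark}

\begin{corollary}
\label{cor:cv}
Let $k$, $c$ and $T$ be as in Corollary~\ref{cor:poly}. There is a polynomial
$\tilde L\geqslant0$ with the following property. For every measurable
$\varphi:[0,c]\to[0,1]$ there is $X^0$ such that the problem
\[
\int_0^Tw(t)\tilde L\big(t,X(t),DX(t)\big)\,dt\longrightarrow\min,
\qquad X(0)=X^0,\quad DX\in L^\infty,
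\]
has minimizers, and all of them satisfy $DX_1=\varphi$ almost everywhere on
$[0,c]$.
\end{corollary}

\begin{proof}
With the data of Corollary~\ref{cor:poly}, take $X=(\chi,x)$, $X^0=(0,x^0)$ and
\[
\tilde L=L(t,x,D\chi)+|Dx-\mathsf Fx-\mathsf G\,D\chi|^2 .
\]
The functional vanishes if and only if $(x,D\chi)$ is a pair of zero cost for
\eqref{poly}.
\end{proof}

\subsubsection*{Comparison with the integer order}

Sussmann's theorem \cite{Sussmann} concerns a scalar input, so it does not
directly cover problem \eqref{lq}. The following statement, in the same spirit,
shows that Theorems~\ref{thm:A} and \ref{thm:B} are caused by the memory and not
by the number of inputs.

\begin{proposition}
\label{prop:ode}
Consider \eqref{lq} with $D=d/dt$, $T<\infty$, matrices analytic on $[0,T]$, a
compact box $U$ with nonempty interior, and an integrable weight that is positive
and analytic on $(0,T)$. If the optimal control is unique, then, after
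modification on a null set, it is analytic on an open dense subset of $[0,T]$.
\end{proposition}

\begin{proof}
We show that every open interval $J\subset(0,T)$ contains an interval on which
the optimal control $u$ is analytic. We shrink $J$ freely. In particular, we may
assume that finitely many given continuous functions have constant signs,
possibly zero, and that given analytic matrices have constant rank.

\emph{Step 1.} Let $y=\mathsf Hx+\mathsf Lu$, and define $\lambda$ and $\mu$ by
\[
\dot\lambda=-\mathsf F^\top\lambda-2w\mathsf H^\top y,\quad\lambda(T)=0,
\qquad \mu=2w\mathsf L^\top y+\mathsf G^\top\lambda .
\]
By convexity, a control is optimal if and only if $-\mu(t)$ lies in the normal
cone to $U$ at $u(t)$ for almost all $t$. Equivalently, $u(t)$ minimizes
$w|\mathsf Hx+\mathsf Lu'|^2+\lambda\cdot\mathsf Gu'$ over $u'\in U$. All the
minimizers have the same value of $\mathsf Lu'$, and $U$ is compact, so $y$ and
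$\mu$ have continuous representatives on $J$. We may thus assume that, for each
$i$, either $\mu_i=0$ on $J$, or $\mu_i$ has a strict sign and $u_i$ is a fixed
endpoint of its range.

Put $z=(x,\lambda,1)$. Then $\dot z=\mathsf Az+\mathsf Bu$ with analytic matrices,
and the equalities just found are analytic linear relations in $(z,u)$. We have
the following rigidity property. If a solution $(\tilde z,\tilde u)$ on
$[t_1,t_2]\subset J$ satisfies these relations, has $\tilde u\in U$, and has the
same endpoints as $z$, then $\tilde u=u$. Indeed, $u+\epsilon(\tilde u-u)$,
extended by $u$, satisfies the optimality condition for small $\epsilon>0$.

\emph{Step 2.} Among the analytic families of subspaces $W(t)$ that contain
$(z(t),u(t))$ almost everywhere on some subinterval, take one of least dimension,
and call its interval $J$. By minimality, every analytic linear relation that
$(z,u)$ satisfies on a subinterval holds on $W$. After shrinking $J$,
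\[
W(t)=\{(\xi,\mathsf M\xi+\mathsf Nv):\ \xi\in V(t),\ v\in\R^q\},
\]
with $V,\mathsf M,\mathsf N$ analytic and $\mathsf N$ injective. If $q=0$, then
$z$ solves an analytic linear equation and $u=\mathsf Mz$ is analytic.

Suppose that $q\geqslant1$. Differentiating the equations of $V$ along $z$ gives
relations that hold on $W$. Hence $V$ is invariant for the system
\begin{equation}
\label{red}
\dot\xi=(\mathsf A+\mathsf{BM})\xi+\mathsf{BN}v .
\end{equation}
Call a coordinate \emph{frozen} if $u_i$ equals an endpoint of its range on some
subinterval, and \emph{free} otherwise. A solution of \eqref{red} that starts on
the trajectory $z$, with control $\mathsf M\xi+\mathsf Nv$, automatically
satisfies the frozen constraints and the relations of Step~1.

\emph{Step 3.} By Cramer's rule, after shrinking $J$, the vertices of the
polytope $\mathcal P(t)=U\cap(\mathsf Mz(t)+\mathsf N\R^q)$ are continuous in
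$t$, and the facets of $U$ containing each vertex do not depend on $t$. No facet
belonging to a free coordinate contains all the vertices. Their average
$\bar u=\mathsf Mz+\mathsf N\bar v$ therefore satisfies the free constraints
strictly. On a short interval $[t_1,t_2]$, the input $\bar v$, applied to
\eqref{red} from $z(t_1)$, satisfies them with a uniform margin.

Let $\mathcal R$ be the convex set of points reachable by \eqref{red} at time
$t_2$ from $z(t_1)$, under the constraint $\mathsf M\xi+\mathsf Nv\in U$. If
$z(t_2)$ is in the relative interior of $\mathcal R$, it is reached by a convex
combination of inputs that gives positive weight to $\bar v$. This input has a
uniform margin, so it can be perturbed without changing the endpoint. That
contradicts rigidity.

\emph{Step 4.} Hence $z(t_2)$ maximizes over $\mathcal R$ a linear form $p_2$
that is not constant on $\mathcal R$. We apply the maximum principle for mixed
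constraints \cite{CdP}, whose constraint qualification is provided by $\bar u$. It
gives an absolutely continuous $p$ and a vector $\nu(t)$, normal to $U$ at $u(t)$
and supported on the free coordinates, such that
\[
\dot p=-(\mathsf A+\mathsf{BM})^\top p+\mathsf M^\top\nu,\qquad p(t_2)=p_2,
\qquad \mathsf N^\top\mathsf B^\top p=\mathsf N^\top\nu .
\]
Thus $u(t)$ maximizes $u'\mapsto p\cdot\mathsf Bu'$ over $\mathcal P(t)$. The set
of maximizing vertices is locally constant on an open dense set of times. It must
consist of all the vertices, since otherwise $u$ would stay in a facet belonging
to a free coordinate on an interval. By continuity, $p\cdot\mathsf Bu'$ is
constant on $\mathcal P(t)$ for every $t$. Therefore $\nu\cdot(\bar u-u)=0$,
which forces $\nu=0$. But then $p\cdot\xi$ is constant along every solution of
\eqref{red}, so $p_2$ is constant on $\mathcal R$. This contradiction shows that
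$q=0$.
\end{proof}

\end{document}
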